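# Certified Annotation under Rules: A Dichotomy for Human Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many human annotations does it take to label a dataset with a certificate of correctness? We study this question when there are $C$ classes, annotators make no errors, and the true labels obey known rules. The rules come from a language $\Gamma$, may fix single labels, and may use auxiliary variables. If $N$ labelings obey the rules, then $\log_C N$ annotations are necessary.

We prove a dichotomy over all languages, for every fixed $C$. Call "one of these two samples has the default label" an *exclusion*. If $\Gamma$ cannot express an exclusion, then a zero-error randomized strategy certifies every dataset with $(\log N)^{1+o(1)}$ expected annotations. Otherwise, some datasets need $\Omega(N)$ annotations.

If an exclusion-free language can also restrict a sample to any list of labels, then least-confidence sampling uses $O(C^2\log C\cdot\log N)$ annotations in the worst case. This extends the central element theorem of Linial and Saks beyond posets. For accuracy $1-\zeta$, exclusion-free languages need at most the covering entropy at radius $\Theta(\zeta)$, up to a factor polylogarithmic in $1/\zeta$. These bounds count annotations and do not limit running time.

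**Keywords:** Selective annotation, Data labeling, Active learning, Constraint languages, Dichotomy

## 1 Introduction

Human annotation is a major cost of building a labeled dataset. A labeling system saves this cost by asking about a few samples and inferring the rest. Its output can be trusted only if the inference comes with a guarantee.

Wu, Liu, Chen and Fan [18] pose this task as *selective annotation*: reach a certified accuracy on a given dataset at minimal human cost. In their system SALT, each annotation certifies a neighborhood that depends on the answer, and annotation stops when the neighborhoods cover the dataset. Logical rules also carry weak labels between related samples. They prove NP-hardness of selection and analyze a single greedy round. The total number of annotations is left unbounded.

*Certified annotation.* Local covers and propagation rules both constrain the labels of related samples. This leads to the question: *For which kinds of constraints is a certificate always about as cheap as information theory allows?*

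We treat the constraints as hard rules. If $N$ labelings obey them, then $\log_C N$ annotations are necessary and $N-1$ suffice. Prior work says little about where a given kind of rule falls in this exponential range.

- *Special structures.* Linial and Saks [13] proved that $O(\log N)$ annotations suffice for two classes and implications between samples.
- *General bounds.* Teaching dimensions [9] and star numbers [8] bound the cost of any one instance. They can be as large as $N-1$, and the resulting bounds lose a logarithmic factor.
- *Random annotation.* The standard bound for error $\zeta$ exceeds the information bound by a factor of $1/\zeta$ [2].

*The dichotomy.* There is only one obstruction. An *exclusion* says that at least one of two samples has a default label. Exclusions can hide a single exception among many samples, and finding it takes a linear scan. When exclusions cannot be expressed, rare exceptions can be superposed into new valid labelings. A dataset on which every annotation is nearly uninformative must then have very many labelings.

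We make the following contributions.

(1) *A classification of all rule languages.* For fixed $C$, the zero-error expected cost is either $(\log N)^{1+o(1)}$ on all instances, or $\Omega(N)$ on infinitely many. The case is decidable for finite languages (Theorem 1, Lemma 2).

(2) *Optimal uncertainty sampling.* For exclusion-free languages with label lists, some sample always splits the remaining labelings in a ratio that depends only on $C$. Least-confidence sampling is then deterministic and optimal up to a factor that depends only on $C$ (Theorem 5).

(3) *Efficient selection.* For finite languages of this kind, annotating random uncovered samples takes polynomial time. On $n$ samples it is optimal up to a factor $O(C^2\log C\log n)$ (Theorem 6).

(4) *Target accuracy.* The same criterion separates the languages when a fraction $\zeta$ of errors is allowed, with covering entropy in place of $\log N$ (Theorem 7).

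*Scope.* We assume that the rules hold exactly, and we do not analyze SALT's model training or its noisy rules. Only Theorem 6 claims polynomial time.

*Organization.* Section 2 discusses related work. Section 3 states the problem and the dichotomy. Section 4 develops two bounds for exclusion-free rules, and Section 5 turns them into selection strategies. Section 6 treats accuracy targets, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

We group the closest work as follows.

*Coverage-based selection* [16, 18] bounds the risk of a model once the annotated samples cover the dataset. We ask how many annotations a cover requires when what each one covers depends on its answer.

*Search in posets* is the closest line of work. Linial and Saks [13] showed that every nonempty finite poset has an element lying in between 17% and 83% of its ideals. Amarilli et al. [1] used this for crowd mining, and Tao [17] studied monotone labeling for entity matching. These works concern two classes and one kind of rule. Theorem 5 contains the Linial–Saks theorem, with a weaker constant, and identifies all list languages for which its analogue holds.

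*Query learning* has general bounds through teaching dimensions [9] and star numbers [8]. A recent preprint [20] also relates membership queries, stars and coding cost. Even with our bound on stars (Lemma 3), the method of [9] gives a cost nearly quadratic in $\log N$. Covering entropy is known to govern learning from *arbitrary* yes/no questions [12]. Theorem 7 says when single-sample annotations come close to it.

*Constraint languages* have been classified by the complexity of satisfiability [5, 19], and studied for the learnability of an unknown relation [10]. In our problem the relation is known and one of its tuples is hidden. We use the standard correspondence between relations and polymorphisms [3]. Exclusions are binary cases of the "crosses" of [11]. To our knowledge, the cost of finding a hidden tuple has not been classified before.

*Entropy methods.* Lemma 4 adapts Gilmer's argument for union-closed families [7] to many copies and to arbitrary operations. Theorem 7 also uses conditioning on random coordinates, as in [14].

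## 3 Certified Annotation under Rules

This section states the problem and the main theorem (Section 3.1), and gives a test for its two cases (Section 3.2).

### 3.1 The Certified Annotation Problem

**Preliminaries.** Labels come from $[C]$, where $C\ge2$. Logarithms are binary, $H$ is Shannon entropy, and $h$ is binary entropy. The notation $O_C$ hides factors that depend only on $C$.

*Rules.* A *language* $\Gamma$ is a set of relations on $[C]$. We always assume that it contains equality and every singleton $\{a\}$, so that earlier annotations can be recorded as rules. A *list language* contains all unary relations.

*Instances.* An instance is a finite conjunction of relations from $\Gamma$, applied to a set $D$ of $n$ samples and possibly to auxiliary variables. Auxiliary variables are existentially quantified and cannot be annotated. The instance *expresses* the set $R\subseteq[C]^D$ of labelings that extend to satisfying assignments. We assume $R\ne\emptyset$ and put $N=|R|$. For $V\subseteq D$, we write $y_V$ and $R_V$ for restrictions to $V$.

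*Certificates.* A sample is *covered* if all labelings in $R$ that agree with the annotations give it the same label.

**Problem.**

- *Input:* An instance, and an annotator who reveals $y_i$ on request for a hidden $y\in R$.
- *Output:* Annotations that cover $D$, and hence determine $y$.
- *Objective:* Minimize the expected number of annotations for the worst $y$.

Strategies may be adaptive and randomized, but they never err. We write $\mathrm{cost}(R)$ for the optimum.

An *exclusion* is a relation
$$E_{a,B}=\{(u,v)\in B^2: u=a\ \text{ or }\ v=a\},\qquad a\in B\subseteq[C],\quad |B|\ge2 .$$
A language is *exclusion-free* if no instance expresses an exclusion.

**Theorem 1:** *Let $\Gamma$ be any language.*

*(a) If $\Gamma$ is exclusion-free, then every instance satisfies*
$$\log_C N\ \le\ \mathrm{cost}(R)\ \le\ O_C\!\big(\log N\cdot\log^{C-1}(2+\log N)\big).$$

*(b) Otherwise, for every $n\ge2$, some instance with $n$ samples has $\mathrm{cost}(R)=n\ge (N-1)/(C-1)$.* □

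**Proof sketch:** For (b), impose an exclusion on all pairs of samples. For (a), Section 5 outlines the strategy and Appendix C analyzes it. □

The constant in (a) does not depend on $\Gamma$, on the arity of its rules, or on $n$.

### 3.2 Recognizing the Two Cases

A *polymorphism* of $\Gamma$ is an operation $f:[C]^r\to[C]$ that preserves every relation of $\Gamma$ when applied coordinatewise. Since $\Gamma$ contains the singletons, $f(a,\dots,a)=a$ for all $a$.

A set is *closed* if all polymorphisms preserve it. A nonempty relation is expressible if and only if it is closed [3]. Closed sets stay closed when we restrict to fewer samples or fix a label.

Let $a\neq b$. The pair $(a,b)$ *merges* if some ternary polymorphism $t$ satisfies
$$t(a,b,a)=t(a,a,b)\ne a .$$

A map $g:[C]\to[C]$ is a *profile at $a$* if, for every $k\ge1$, some polymorphism $f(x_0,x_1,\dots,x_k)$ satisfies
$$f(a,\dots,a,x,a,\dots,a)=g(x)\tag{1}$$
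for every label $x$ placed in any of the positions $1,\dots,k$. In particular, $g(a)=a$. Intuitively, $f$ overlays $k$ labelings, and a lone exception $x$ appears in the result as $g(x)$.

**Lemma 2:** *The following are equivalent.*

1. *$\Gamma$ is exclusion-free.*
2. *Every pair of distinct labels merges.*
3. *For all $a\ne b$, some profile $g$ at $a$ has $g(b)\ne a$.* □

**Proof sketch:** A minimal pair that fails to merge generates an exclusion. If all pairs merge, composing the merging operations along a binary tree gives the profiles. □

For finite $\Gamma$, condition 2 can be decided by enumerating the ternary operations.

**Example 1:** (a) Let the labels be ordered confidence levels. Lipschitz rules $|y_i-y_j|\le d_{ij}$, dominance rules $y_i\le y_j$ and lists are all preserved by min and max. Hence every pair merges. The same holds for rules preserved by the meet and join of any lattice of labels.

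(b) Linear equations modulo $C$ are preserved by $t(z,x,x')=x-z+x'$, which merges every pair.

(c) The hard-label analogue of a local cover is the rule $\rho_c(i,j)$: "if $y_i=c$ then $y_j=c$". With two classes, such rules fall under (a). With three classes and lists, they express an exclusion. Take $y_1,y_2\in\{1,2\}$, auxiliary variables $y_3\in\{2,3\}$ and $y_4\in\{1,3\}$, and the rules $\rho_2(1,3)$, $\rho_3(4,3)$, $\rho_1(4,2)$. They forbid exactly $y_1=y_2=2$. Thus a third class raises the worst-case cost from logarithmic to linear in $N$. □

## 4 Entropy Guarantees

In this section, $\Gamma$ is exclusion-free and $R$ is closed. We bound how much can be hidden in rare exceptions.

(1) *Isolated exceptions.* A set $S\subseteq D$ is a *star* at $y\in R$ if, for each $i\in S$, some labeling in $R$ differs from $y$ at $i$ and nowhere else in $S$ [8].

**Lemma 3:** *Every star has at most $C^2\log|R|$ samples.* □

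**Proof sketch:** Keep the exceptions of the most frequent type. By (1), every subset of them occurs in some labeling. □

(2) *Correlated exceptions.* Exceptions may also overlap and depend on each other. The next lemma handles any distribution. Fix an order on $V\subseteq D$, and write $X_{<i}$ for the labels of the samples of $V$ before $i$.

**Lemma 4:** *Let $X$ be a random element of $R$, let $g$ be a profile at $a$, and let $k\ge1$ be an integer. If $\Pr[X_i\ne a]\le 1/(8k)$ for all $i\in V$, then*
$$\sum_{i\in V}H\big(g(X_i)\mid X_{<i}\big)\ \le\ \gamma(k)\log|R|,\qquad \gamma(k)=\frac{2\log(6k)}{k}.$$ □

**Proof sketch:** Overlay independent copies of $X$ using (1). Their exceptions rarely collide, so the overlay carries about $k/\log k$ times the entropy on the left. It lies in $R$, so its entropy is at most $\log|R|$. □

## 5 Adaptive Sample Selection

We now use these bounds to choose samples.

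**Least-confidence sampling.** Put the uniform distribution on the labelings that agree with the annotations so far. Annotate the sample whose most likely label has the smallest probability. Stop when one labeling remains.

Call $\Gamma$ *separating* if, for every $a$ and all $b\ne b'$, some profile at $a$ has $g(b)\ne g(b')$. By Lemma 2, separating languages are exclusion-free.

**Theorem 5:** *Every exclusion-free list language is separating. Let $\Gamma$ be separating and $k=\lceil20C^2\log C\rceil$. Then every instance with $N\ge2$ has a sample on which no label occurs in more than $(1-\frac1{8k})N$ labelings. Hence least-confidence sampling uses at most $8k\ln N$ annotations on every hidden labeling.* □

**Proof sketch:** If there were no such sample, Lemma 4 would bound the entropy of the uniform distribution strictly below $\log N$. □

For list languages, an exclusion can be restricted to $|B|=2$. So for fixed $C$ the dichotomy is exact: either the cost is always $\Theta(\log N)$, or it reaches the largest possible value $N-1$.

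Without lists, a well-splitting sample need not exist.

**Example 2:** Take four labels forming two chains $a<c$ and $b<b'$. Within a chain, let $\vee$ and $\wedge$ be max and min. Across the chains, let $\vee$ return $c$ and $\wedge$ return $a$. Let $\Gamma$ consist of the relations preserved by both. The two operations are commutative and disagree on every pair of distinct labels, so every pair merges.

Form $M$ blocks of $2M$ samples. Let $R$ contain two kinds of labelings:

- every block is constantly $a$ or constantly $c$;
- one block lies in $\{b,b'\}^{2M}$ and all other samples have label $a$.

This set is closed, and $N=2^M+M4^M$. Yet each sample has label $a$ in at least a $1-2/M$ fraction of the labelings. □

**General languages.** In Example 2, the profiles at $a$ cannot tell $b$ from $b'$. The strategy for Theorem 1 turns this into progress. If a profile $g$ identifies some labels, then learning $g(y)$ is a problem with fewer labels per sample, and so is learning $y$ once $g(y)$ is known.

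Fix a prior on $R$. The strategy annotates an informative sample whenever one exists. Otherwise, Lemma 4 shows that most of the entropy lies on samples where some profile identifies labels. Recursion on those samples halves the entropy. The minimax theorem then removes the prior.

**Coverage-driven selection.** Both strategies above use probabilities that may be hard to compute. A simpler strategy [6] scans $D$ in random order and annotates each sample that is still uncovered.

**Theorem 6:** *If $\Gamma$ is exclusion-free, the random scan uses at most $C^2(1+\ln n)\log N$ annotations in expectation. If $\Gamma$ is also a finite list language, the scan runs in polynomial time.* □

**Proof sketch:** In any set of samples, those not covered by the others form a star, so Lemma 3 applies. Coverage is tested with Bulatov's algorithm [4]. □

## 6 Meeting a Target Accuracy

We now allow a fraction $\zeta$ of wrong labels. The distance between two labelings is the fraction of samples on which they differ. The *covering entropy* $\mathcal H(\zeta)$ is the logarithm of the least number of balls of radius $\zeta$ that cover $R$. It can be far smaller than $\log N$.

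A strategy is *$(\zeta,\delta)$-accurate* if, for every hidden $y\in R$, its output is within distance $\zeta$ of $y$ with probability at least $1-\delta$.

**Theorem 7:** *Let $0<\zeta\le1/4$ and $0<\delta\le1/2$. Every $(\zeta,\delta)$-accurate strategy needs a budget of at least $(\mathcal H(2\zeta)-1)/\log C$ annotations.*

*(a) If $\Gamma$ is exclusion-free, then for some $\kappa=O(C^3)$, every instance has a $(\zeta,\delta)$-accurate strategy with budget*
$$O_C\big((1+\mathcal H(\zeta/\kappa))\,\log^4(1/\zeta)\,\log(1/\delta)\big).$$

*(b) Otherwise, some instance with $\log N\le\log(C/\zeta)$ needs a budget of at least $1/(2\zeta)-1$.* □

**Proof sketch:** Overlay $k$ copies of the unknown labeling and round the result to the cover. The rounded overlay reveals only $\mathcal H/k$ bits about a typical copy, yet it helps to locate that copy's exceptions. We show that $O_C(1+\mathcal H)$ annotations help at least half as much. Repeating this step drives the error below $\zeta$. □

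The two entropy bounds use different radii, so they need not match on every instance. A guarantee on errors also gives one for the cross-entropy accuracy of [18]. Spreading probability $\zeta$ over the other labels turns a labeling with error at most $\zeta$ into a prediction with cross-entropy at most $h(\zeta)+\zeta\log C$ bits.

## 7 Conclusion

For exact rules over a fixed label set, one binary relation decides the worst-case cost of certified labeling. Languages that cannot express an exclusion attain the information bound up to lower-order factors. With label lists, they attain it up to a constant by least-confidence sampling. All other languages can be exponentially more expensive.

Three questions remain: (a) whether the $\log\log N$ factors and the randomization in Theorem 1 are needed; (b) how the classification changes without auxiliary variables, which our lower bounds may use; and (c) what holds when a few rules are violated.

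## A Proof of Lemma 2

Write $\langle\cdot\rangle$ for the closure under polymorphisms.

*(1 ⇒ 2).* Suppose that $(a,b)$ does not merge, and choose such a pair with $B=\langle a,b\rangle$ as small as possible. Let
$$E=\langle(a,a),(b,a),(a,b)\rangle=\{(t(a,b,a),t(a,a,b)): t\text{ a ternary polymorphism}\}.$$
Then $E\subseteq B^2$, and $E$ contains no $(c,c)$ with $c\ne a$. Since polymorphisms fix constant inputs, $E$ contains $B\times\{a\}$ and $\{a\}\times B$.

Suppose that $(c,d)\in E$ with $c,d\ne a$. The set $\{u:(u,d)\in E\}$ is closed. It contains $a$ and $c$ but not $d$, so $\langle a,c\rangle\subsetneq B$. The pair $(a,c)$ does not merge, because $(a,a)$, $(c,a)$ and $(a,c)$ lie in $E$. This contradicts minimality. Hence $E=E_{a,B}$, and this exclusion is closed and therefore expressible.

*(2 ⇒ 3).* Put $c_0=b$ and $f_0(z,x)=x$. Let $t_j$ merge $(a,c_j)$, with common value $c_{j+1}\neq a$. Define
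$$f_{j+1}(z,\mathbf x,\mathbf x')=t_j\big(z,f_j(z,\mathbf x),f_j(z,\mathbf x')\big).$$
By induction, $f_j$ returns $c_j$ when one of its $2^j$ arguments other than $z$ is $b$ and all remaining arguments are $a$.

Each of these $2^j$ positions defines a map $[C]\to[C]$ as in (1), and that map sends $b$ to $c_j$. If $2^j\ge kC^C$, then $k$ positions define the same map. Substituting $z$ in all other positions gives (1) for this $k$. Some map $g$ occurs for infinitely many $k$. Substituting $z$ in further positions shows that it occurs for all $k$.

*(3 ⇒ 1).* Suppose that $E_{a,B}$ is closed, and take $b\in B\setminus\{a\}$. Apply (1) with $k=2$ to $(a,a),(b,a),(a,b)$. The result $(g(b),g(b))$ is not in $E_{a,B}$, a contradiction. □

## B Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $S$ be a nonempty star at $y$, with witnesses $y^i$. There are labels $a\ne b$ and a set $S'\subseteq S$ of size $k\ge|S|/C^2$ such that $y_i=a$ and $y^i_i=b$ for all $i\in S'$. Take a profile $g$ at $a$ with $g(b)\ne a$, and take $f$ from (1), with positions $1,\dots,k$ indexed by $S'$.

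For $T\subseteq S'$, apply $f$ with $y^i$ in each position $i\in T$ and $y$ in all other positions. The result lies in $R$. It equals $g(b)$ on $T$ and $a$ on $S'\setminus T$. Thus $2^k\le|R|$. □

**Proof of Lemma 4.** Let $X^0,\dots,X^k$ be independent copies of $X$. Take $f$ from (1), and put $Y=f(X^0,\dots,X^k)\in R$. The prefix $Y_{<i}$ is a function of the prefixes $X^j_{<i}$. Hence
$$\log|R|\ \ge\ H(Y_V)\ \ge\ \sum_{i\in V}H(Y_i\mid X^0_{<i},\dots,X^k_{<i}).\tag{2}$$

Fix $i\in V$ and condition on these prefixes. The labels $X^j_i$ remain independent. Under this conditioning, define:

- $q_j$, the probability that $X^j_i\ne a$;
- $\eta_j$, the entropy of $g(X^j_i)$;
- $\eta$, the entropy of $Y_i$.

These quantities are functions of the prefixes. For $1\le j\le k$, let $G_j$ be the event $\sum_{l\ne j}q_l\le1/4$, where $l$ ranges over $0,\dots,k$. We claim that, for all values of the prefixes,
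$$\sum_{j=1}^k\eta_j\mathbf 1_{G_j}\ \le\ \log(6k)\,\eta .\tag{3}$$

*Case 1: $\sum_l q_l>1/2$.* Here $G_j$ forces $q_j>1/4$, so at most one $G_j$ holds. Suppose that $G_j$ holds. With probability at least $3/4$, all labels $X^l_i$ with $l\ne j$ equal $a$, and then $Y_i=g(X^j_i)$. Conditioning on those labels gives $\eta\ge\frac34\eta_j$, which implies (3).

*Case 2: $\sum_l q_l\le1/2$.* For $c\ne a$, put $r_{jc}=\Pr[g(X^j_i)=c]$ and $s_c=\sum_{j\ge1}r_{jc}\le1/2$. The events "$g(X^j_i)=c$ and all other copies have label $a$" are disjoint for different $j$. Also, $Y_i\ne a$ requires some copy to differ from $a$. Therefore
$$s_c/2\ \le\ \Pr[Y_i=c]\ \le\ 1/2 .$$

The function $\varphi(x)=x\log(1/x)$ increases on $[0,1/4]$ and is at least $\varphi(1/4)$ on $[1/4,1/2]$. Thus $\eta\ge\sum_{c\ne a}\varphi(s_c/2)$.

On the other hand, $\eta_j\le\sum_{c\ne a}h(r_{jc})$. By concavity and $h(x)\le x\log(e/x)$,
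$$\sum_{j\ge1}h(r_{jc})\ \le\ s_c\log\frac{ek}{s_c}\ =\ s_c\log\frac2{s_c}+s_c\log\frac{ek}2\ \le\ \log(2ek)\,\varphi(s_c/2).$$
The last step uses $\log(2/s_c)\ge2$. Summing over $c$ proves (3).

Now average over the prefixes. We have $\mathbb E q_l\le1/(8k)$, so $\Pr[G_j]\ge1/2$ by Markov's inequality. The event $G_j$ is independent of $\eta_j$. Hence (3) gives
$$\frac k2\,H\big(g(X_i)\mid X_{<i}\big)\ \le\ \log(6k)\,H(Y_i\mid X^0_{<i},\dots,X^k_{<i}).$$
Sum over $i\in V$ and apply (2). □

## C Proof of Theorem 1

*Lower bounds.* A deterministic strategy is a tree with $N$ leaves and at most $C$ children per node. Its average leaf depth is at least $\log_C N$. Averaging over the random choices gives the same bound for randomized strategies.

For (b), impose $E_{a,B}$ on all pairs of $n$ samples. Then $R$ consists of the labelings in $B^n$ with at most one label other than $a$, so $N=1+n(|B|-1)$. If all true labels are $a$, any unannotated sample could still be the exception. Hence all $n$ samples must be annotated.

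*Upper bound.* Assume $N\ge2$. Put $L=\log N$, $\tau=C2^C$ and $K=128\tau$.

To *identify* a random labeling of known distribution means to determine its value among those of positive probability. Consider random elements $X$ of closed sets of size at most $N$, such that each $X_i$ takes at most $m$ values. Let $T_m$ be the supremum of the least expected cost of identifying such an $X$. Clearly $T_1=0$.

Fix $m\ge2$ and put $\Lambda=5KL+20\tau T_{m-1}$. We claim that each such $X$ can be identified at expected cost at most
$$\Lambda\big(1+\ln(1+H(X))\big).\tag{4}$$

We use induction on the size of the support. A constant $X$ costs nothing. Otherwise we learn a nonconstant restriction $X_S$, and then continue with the conditional distribution, whose support is smaller. Write $H=H(X)\le L$.

*(1) Small entropy: $H\le1/4$.* Some value $y$ has probability at least $2^{-H}>3/4$. Annotate an inclusion-minimal set $S$ that distinguishes $y$ from the rest of the support. By minimality, $S$ is a star at $y$. Lemma 3 gives $|S|\le C^2L\le\Lambda/2$.

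If $X=y$, we are done. Since $\ln(1+x)\le x$, the expected cost of continuing is at most
$$\Lambda\big(\Pr[X\ne y]+H(X\mid X_S)\big)\le\Lambda/2 .$$
This proves (4) in this case.

From now on let $H>1/4$. Suppose that $H(X\mid X_S)\le(1-\theta)H$. By induction and concavity, the expected cost of continuing is below (4) by at least
$$\Lambda\,\frac{\theta H}{1+H}\ \ge\ \frac{\Lambda\theta}5 .$$
It thus suffices to learn such an $X_S$ at expected cost at most $\Lambda\theta/5$.

*(2) An informative sample.* If some $H(X_i)\ge H/(KL)$, annotate $i$. Here $\theta=1/(KL)$, and the cost is $1\le\Lambda\theta/5$.

*(3) No informative sample.* Ignore the samples with constant labels. For each other sample, let $a_i$ be its most likely label and $B_i$ its set of possible labels. Call $(a_i,B_i)$ its *type*. There are at most $\tau$ types.

Put $p=\max_i\Pr[X_i\ne a_i]$. For a sample attaining this maximum, $H(X_i)\ge\log\frac1{1-p}\ge p$ and $H(X_i)\ge h(p)$. Hence
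$$p<\frac1K\le\frac1{16},\qquad p\log\frac1p<\frac H{KL}.$$
Let $k=\lfloor1/(8p)\rfloor\ge1/(16p)$. Then $\gamma(k)\le32\,p\log(1/p)\le 32H/(KL)$.

Call a type $(a,B)$ *collapsible* if some profile at $a$ is neither constant nor injective on $B$. Let $U'$ be the set of samples of collapsible type, and $U$ the set of the others.

*The samples in $U$ carry little entropy.* Let $V$ be the samples of one non-collapsible type $(a,B)$. Lemma 2 gives a profile at $a$ that is nonconstant on $B$. It must be injective on $B$. So Lemma 4 gives $H(X_V)\le\gamma(k)L\le32H/K$. Summing over the types, $H(X_U)\le H/4$.

*Choosing $S$.* For $z$ in the support of $X$, let $S(z)=\{i\in U':z_i=a_i\}$. Order $U'$, and take prefixes within $U'$. The chain rule gives
$$H(X_{U'}\mid X_{S(z)})\ \le\sum_{i\in U'\setminus S(z)}H(X_i\mid X_{<i}).$$
If $z$ is drawn from the distribution of $X$, each term appears with probability at most $p$. So for some $z$ the sum is at most $pH$. Fix this $z$ and put $S=S(z)$. Then
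$$H(X\mid X_S)\le H/4+pH\le H/2 .$$

*Learning $X_S$.* Let $W$ be the samples in $S$ of one type $(a,B)$, and let $g$ witness that this type is collapsible. Let $R'$ be the closed set in which $X$ lies.

By (1) with $k=1$, we have $g(x)=f(a,x)$ for some polymorphism $f$. Since $z$ equals $a$ on $W$,
$$g(X_W)=f(z_W,X_W)\in R'_W .$$
The set $R'_W$ is closed and has size at most $N$. As $g$ is not injective on $B$, each coordinate of $g(X_W)$ takes at most $m-1$ values. We can therefore identify $g(X_W)$ at expected cost at most $T_{m-1}$, by applying $g$ to the annotator's answers.

Now condition on $g(X_W)$ alone. As $g$ is not constant on $B$, each coordinate of $X_W$ takes at most $m-1$ values. Identifying $X_W$ costs at most another $T_{m-1}$.

Doing this separately for each type reveals $X_S$. The expected cost is at most $2\tau T_{m-1}\le\Lambda/10$, as required for $\theta=1/2$. This proves (4).

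*(4) Removing the prior.* By (4),
$$T_m\le(5KL+20\tau T_{m-1})\,(1+\ln(1+L)).$$
Hence $T_C=O_C(L\log^{C-1}(2+L))$.

For a distribution with support $R$, identifying $X$ is the same as covering $D$. There are finitely many deterministic covering strategies that never repeat an annotation. So, by continuity, every distribution on $R$ admits one with expected cost at most $T_C$. The minimax theorem gives a mixture of them with expected cost at most $T_C$ for every $y\in R$. □

## D Proof of Theorem 5

Polymorphisms of a list language preserve every set $\{a,x\}$. So every profile at $a$ satisfies $g(x)\in\{a,x\}$. Given $b\ne b'$, assume by symmetry that $b\ne a$. Lemma 2 gives a profile with $g(b)\ne a$. Then $g(b)=b$, while $g(b')\in\{a,b'\}$. Hence the language is separating.

Now let $\Gamma$ be separating. For each $a$, choose at most $C-1$ profiles at $a$ whose values jointly determine the label. This is possible because we can keep adding a profile that refines the current partition of $[C]$.

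Let $X$ be uniform on $R$. Suppose that every sample has a label of probability at least $1-1/(8k)$. Partition $D$ into sets $V_a$ according to this label. Applying Lemma 4 to each chosen profile gives
$$\log N=H(X)\le\sum_aH(X_{V_a})\le C^2\gamma(k)\log N .$$
But $\gamma$ is decreasing, so
$$C^2\gamma(k)\le\frac{\log(120\,C^2\log C)}{10\log C}<1 .$$
This contradicts $N\ge2$.

The labelings that agree with any set of annotations again form an instance. So each step of least-confidence sampling keeps at most a $1-1/(8k)$ fraction of them. At least one labeling always remains, so there are at most $8k\ln N$ steps. □

## E Proof of Theorem 6

We use the standard backward analysis. Fix the hidden labeling $y$. The sample in position $t$ is annotated exactly when the labels of the first $t-1$ samples do not determine its label.

Condition on the set formed by the first $t$ samples. Its members that are not determined by the other members form a star at $y$. By Lemma 3, the last one is annotated with probability at most $C^2(\log N)/t$. Summing over $t\le n$ gives the bound.

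Testing whether a sample is covered takes $C$ satisfiability tests. Bulatov [4] gives a polynomial-time test for every finite list language with the following property: on each two-element set, some polymorphism acts as min, max, majority or minority.

In our case, the operation that merges $(a,b)$ satisfies $t(a,b,a)=t(a,a,b)=b$. So it is not a projection on $\{a,b\}$. By Post's classification [15], every Boolean operation that fixes constant inputs and is not a projection generates one of those four operations. □

## F Proof of Theorem 7

*Lower bounds.* A maximal subset of $R$ with pairwise distances above $2\zeta$ has at least $2^{\mathcal H(2\zeta)}$ elements.A deterministic strategy with budget $t$ has at most $C^t$ outputs, and each is accurate for at most one of these elements. Averaging over the random choices gives $C^t\ge2^{\mathcal H(2\zeta)-1}$, as in [12].

For (b), take the instance of Theorem 1(b) with $n=\lceil1/\zeta\rceil-1$. It has $N\le Cn\le C/\zeta$, and an accurate output must be exact. Fix $b\in B\setminus\{a\}$. Consider the all-$a$ labeling and the $n$ labelings with a single $b$. A deterministic strategy with budget $t$ is correct on at most $t+1$ of them. Thus $t+1\ge(n+1)/2\ge 1/(2\zeta)$.

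*Upper bound.* Put $c=1/(20000C^3)$, $\mathcal H=\mathcal H(c\zeta)$ and $\ell=\log(4/\zeta)$. Fix an optimal cover of radius $c\zeta$, and let $\hat y$ be a center that covers $y$.

For a random $X\in R$, define
$$p_i=1-\max_a\Pr[X_i=a],\qquad \varepsilon=\frac1n\sum_ip_i,\qquad \Psi=\frac1n\sum_iH(X_i).$$
Thus $\varepsilon$ is the expected error of predicting the most likely labels. The function $\psi(x)=x\log(3C/x)$ is concave and increasing on $[0,1]$. The bound $H(X_i)\ge p_i$ and Fano's inequality give $\varepsilon\le\Psi\le\psi(\varepsilon)$.

We show that if $\varepsilon\ge\zeta$, then $t=\lceil128C(1+\mathcal H)\rceil$ annotations reduce $\Psi$ in expectation by at least
$$\frac{\varepsilon}{512\,C^3\ell^2}.\tag{5}$$

*(1) Choosing a group of samples.* Samples with $p_i\le\varepsilon/2$ contribute at most $\varepsilon/2$ to $\varepsilon$. Group the other samples by their two most likely labels $a,b$ and by the integer $j\ge1$ with $2^{-j}<p_i\le2^{1-j}$. Note that $j\le\ell$.

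Since $\sum_j j^{-2}<2$, some group $V$ contributes at least $\varepsilon/(4C^2j^2)$. Put $p=2^{1-j}$ and $\mu=|V|/n$. Using $2^{j-1}/j^2\ge4/9$, we get
$$\mu p\ge\frac{\varepsilon}{4C^2\ell^2},\qquad \mu\ge\frac{\varepsilon}{9C^2}.\tag{6}$$
Therefore each $y\in R$ differs from $\hat y$ on at most a fraction $c\zeta/\mu\le\rho:=1/(2048C)$ of $V$.

*(2) A short and useful message.* Let $k=\max\{1,1/(16p)\}$. This is an integer, and $1/k\ge p$. We construct a random variable $Z$, jointly distributed with $X$, such that
$$I(X;Z)\le\frac{\mathcal H}k,\qquad \frac1{|V|}\sum_{i\in V}I(X_i;Z)\ge\frac1{64Ck}.\tag{7}$$

If $p\ge1/16$, then $k=1$, and we take $Z=\hat X$. On $V$ we have $H(X_i)\ge p_i>1/32$. By Fano's inequality, the average of $H(X_i\mid Z)$ over $V$ is at most $\psi(\rho)\le1/64$. This gives (7).

Otherwise $p\le1/32$ and $kp=1/16$. Take a profile $g$ at $a$ with $g(b)\ne a$, and take $f$ from (1). Form $Y=f(X^0,\dots,X^k)\in R$ from independent copies of $X$. Choose $J$ uniformly from $\{1,\dots,k\}$, independently of the copies. Realize $X$ as $X^J$, and put $Z=(J,\hat Y)$. Since the copies are independent,
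$$I(X;Z)=\frac1k\sum_{l=1}^kI(X^l;\hat Y)\le\frac{H(\hat Y)}k\le\frac{\mathcal H}k .$$

By Markov's inequality, at least half of the samples $i\in V$ satisfy $\Pr[\hat Y_i\ne Y_i]\le2\rho$. For such a sample,
$$\Pr[\hat Y_i\ne a]\le(k+1)p+2\rho\le1/8 .$$

Let $F_l$ be the event that $X^l_i=b$ and all other copies have label $a$ at $i$. These events are disjoint, and each implies $Y_i\ne a$. Hence $\Pr[F_J,\ \hat Y_i\ne Y_i]\le2\rho/k$. Since $\Pr[X_i=b]\ge p/(2C)$,
$$\Pr[\hat Y_i\ne a\mid X_i=b]\ \ge\ 1-kp-\frac{4C\rho}{kp}\ \ge\ \frac78 .$$

Write $I(X_i;\mathbf 1[\hat Y_i\ne a])$ as an average of divergences over the values of $X_i$, and keep only the term for $b$. By Pinsker's inequality, that divergence exceeds one bit. Thus $I(X_i;Z)\ge p/(2C)$. The average over $V$ is at least $p/(4C)=1/(64Ck)$, which proves (7).

*(3) Replacing the message by annotations.* Annotate $t$ independent uniform samples $i_1,\dots,i_t$ of $V$. Let $u_s$ be the average of $H(X_i\mid X_{i_1},\dots,X_{i_s})$ over $i\in V$ and over these choices. The sequence $u_s$ is nonincreasing. By the chain rule,
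$$t\,u_t\ \le\ \sum_{s<t}u_s\ =\ \mathbb E\,H(X_{i_1},\dots,X_{i_t})\ \le\ I(X;Z)+\frac t{|V|}\sum_{i\in V}H(X_i\mid Z).$$
By (7), it follows that
$$u_t\ \le\ u_0-\frac1{64Ck}+\frac{\mathcal H}{kt}\ \le\ u_0-\frac p{128C}.$$
Entropies outside $V$ do not increase in expectation. So $\Psi$ falls by at least $\mu p/(128C)$, and (6) gives (5).

*(4) Iteration.* Repeat this step on the posterior while its error $\varepsilon$ is at least $\zeta$, for at most $r$ steps. Then output the most likely labels.

While $\varepsilon\ge\zeta$, we have $\Psi\le\varepsilon\log(3C/\zeta)$. By (5), each step multiplies $\Psi$ in expectation by at most $1-\lambda$, where
$$\lambda^{-1}=512\,C^3\ell^2\log(3C/\zeta).$$
Take $r=\lceil\lambda^{-1}\ln((\log C)/\zeta)\rceil$. Runs that stop early contribute at most $\zeta$ to the expected error. The other runs contribute at most $(1-\lambda)^r\log C\le\zeta$.

So every prior admits expected error at most $2\zeta$ with budget $rt=O_C((1+\mathcal H)\log^4(1/\zeta))$. By the minimax theorem, one randomized strategy with this budget has expected error at most $2\zeta$ for every $y\in R$.

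Finally, apply this with $\zeta/24$ in place of $\zeta$. By Markov's inequality, the output is within $\zeta/3$ of $y$ with probability at least $3/4$. Run the strategy $O(\log(1/\delta))$ times independently, and return an output that is within $2\zeta/3$ of more than half of the outputs.

With probability at least $1-\delta$, more than half of the outputs are within $\zeta/3$ of $y$. In that event a suitable output exists, and every suitable output is within $\zeta$ of $y$. This proves (a) with $\kappa=24/c$. □
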